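\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Yeq}{Y_c^{\mathrm{eq}}}
\newcommand{\dd}{\,\mathrm d}

\title{Critical yield numbers of freely settling particles:\\ Cheeger-type problems and patterns in arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The critical yield number $Y_c$ measures the yield stress that a Bingham fluid needs in order to hold heavy particles at rest. For anti-plane flows in which all particles share one velocity, Frigaard, Iglesias, Mercier, P\"oschl and Scherzer obtained $Y_c$ from two consecutive Cheeger-type problems. We extend their theorem to independently moving particles of arbitrary weights. Two set problems, solved alternately, give $Y_c$ with an explicit geometric error bound, and their limits describe all optimal flows. We then answer the question on square arrays of discs with which their paper ends. Rows moving at different speeds never improve on uniform motion. An array filling its container changes from independent to collective settling at an explicit area fraction, about $0.599$. Any fixed density of random vacancies raises $Y_c$ for an $n\times n$ array to order $(\log n)^{3/4}$, while the equal-velocity value is $O((\log n)^{1/2})$.
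\end{abstract}

\section{Introduction}

The materials described a century ago by Bingham \cite{Bin} deform only where the stress exceeds a threshold. They can therefore keep dense inclusions suspended indefinitely, a property on which drilling muds and mineral slurries rely. The least ratio of yield stress to buoyancy stress for which this happens is the \emph{critical yield number} $Y_c$.

For flows along a duct, Mosolov and Miasnikov \cite{MM} found that the threshold is geometric. It is given by the least ratio of perimeter to area among subsets of the cross-section, now called the Cheeger constant. The optimal subsets are known for convex domains \cite{KL} and for Jordan domains without necks \cite{LNS}.

Frigaard, Iglesias, Mercier, P\"oschl and Scherzer \cite{FIMPS} carried this picture over to particles settling in a duct, assuming that all particles have the same velocity. By their main result \cite[Thm.~4.10]{FIMPS}, one first finds the Cheeger constant $\lambda_0$ of the fluid region and then minimizes $\per E+\lambda_0|E|$ among sets containing the solid. They close by asking whether a square array of discs, once the assumption is dropped, selects patterns such as stripes, and whether slight perturbations of the lattice are favourable.

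The closest later work is that of Iglesias, Mercier and Scherzer \cite{IMS}. For independent particles they prove that a three-valued optimal flow still exists, and that rescaled physical velocities converge to optimal flows along subsequences. They compute $Y_c$ by a convergent discretization in place of a geometric construction. Three-dimensional particles and suspensions have been treated numerically in \cite{IMCF,KLN}.

In this paper we give the geometric construction for independent particles and use it to answer the question on arrays. The new effect is that rising fluid can carry particles upwards. The first set problem then depends on the outcome of the second.

Our examples draw on two other subjects. The pores bounded by circular arcs in Section \ref{se:pores} go back to Princen's study of capillary rise between cylinders \cite{Pri}; see \cite{BBV} for Cheeger constants of perforated domains in shape optimization. The exponent $3/4$ comes from the work of Leighton and Shor on grid matching \cite{LS}, which we use in the form given by Ding and Wirth \cite{DW}.

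\subsection{Summary and outline}
Sections \ref{se:model} and \ref{se:exchange} recall the model and its formulation in terms of total variation.

Section \ref{se:pwc} contains the main result, Theorem \ref{thm:main}. It determines $Y_c$ and all optimal flows, and decides when the equal-velocity value is correct. The theorem of \cite{FIMPS} is the case of a single rigid body.

Section \ref{se:examples} treats square arrays. Theorem \ref{thm:stripes} rules out the selection of stripes, at any distance from the wall. Theorem \ref{thm:array} computes $Y_c$ when the array fills the container. Proposition \ref{prop:move} and Theorem \ref{thm:random} deal with displacements and vacancies. The last result also shows that no fixed number of rounds of our construction suffices in general. Everything here concerns anti-plane flows.

\section{Modelling}\label{se:model}

We use the dimensionless model of \cite{FIMPS,IMS}. The cross-section of the duct is a bounded Lipschitz domain $\Omega\subset\R^2$. The particles $K_1,\dots,K_N$ are nonempty open Lipschitz sets with disjoint closures contained in $\Omega$. A particle may be disconnected, in which case its components are rigidly linked. We put $\Omega_s=\bigcup K_i$ and $\Omega_f=\Omega\setminus\overline{\Omega_s}$. The weight of $K_i$, net of buoyancy, is $m_i>0$. Equal densities correspond to $m_i=|K_i|$.

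At yield number $Y$, the downward velocity minimizes
\[
\frac12\int_\Omega|\nabla v|^2+Y\int_\Omega|\nabla v|-m(v),\qquad m(v):=\sum_i m_iv_i,
\]
among all $v\in H^1_0(\Omega)$ that have zero integral and take a constant value $v_i$ on each $K_i$. By homogeneity, the minimizer vanishes exactly when $m(v)\le Y\int|\nabla v|$ for all such $v$.

\section{Exchange flow problem}\label{se:exchange}

As in \cite{FIMPS,IMS}, we relax the problem to functions of bounded variation. Let
\[
\mathcal V=\Big\{v\in BV(\R^2):\ v=0\text{ outside }\Omega,\ v\text{ is constant on each }K_i,\ \int v=0\Big\},
\]
and define
\begin{equation}\label{eq:Yc}
Y_c=\sup_{v\in\mathcal V\setminus\{0\}}\frac{m(v)}{TV(v)},\qquad TV(v)=|Dv|(\R^2).
\end{equation}
A maximizer is an \emph{optimal flow}. The supremum under the further constraint $v_1=\dots=v_N$ is denoted by $\Yeq$. This is the quantity studied in \cite{FIMPS}.

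Sets are identified up to null sets. A set \emph{cuts} $K_i$ if it neither contains $K_i$ nor is disjoint from it. A set $E\subset\Omega$ of finite perimeter is \emph{admissible} if it cuts no particle, and $m(E)$ is then the total weight of the particles it contains. The \emph{Cheeger constant} of a bounded open set is the minimum of $\per E/|E|$ over its non-null subsets, and the minimizers are its \emph{Cheeger sets}. The Cheeger constants of $\Omega$ and $\Omega_f$ are denoted by $\lambda_\Omega$ and $\lambda_0$.

We use the standard theory of perimeters \cite{Mag}. In particular, intersection with a convex set does not increase the perimeter, and
\begin{align}
\per(E\cap F)+\per(E\cup F)&\le\per E+\per F,\label{eq:sub}\\
\per(E\setminus F)+\per(F\setminus E)&\le\per E+\per F.\label{eq:posi}
\end{align}

\section{Piecewise constant minimizers}\label{se:pwc}

We proceed in three steps.
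\begin{itemize}
\item We introduce one set problem for the falling region and one for the rising region, and show that they are compatible for exactly one pair of parameters.
\item We show that this pair determines $Y_c$ and all optimal flows. The slicing into level sets and the use of \eqref{eq:posi} follow \cite{FIMPS}.
\item We show that, in a simply connected duct, two closed yield curves suffice.
\end{itemize}

\subsection{Two Cheeger-type problems}
For $\lambda,h\ge0$, consider the following minima over admissible sets:
\begin{equation}\label{eq:two}
H(\lambda)=\min_{m(E)>0}\frac{\per E+\lambda|E|}{m(E)},\qquad
\Lambda(h)=\min_{|F|>0}\frac{\per F+h\,m(F)}{|F|}.
\end{equation}
The first problem chooses which particles fall. The second is a Cheeger problem in which particles can be lifted at a price $h$ per unit weight. Put $\theta=1-\lambda_\Omega/\lambda_0\in[0,1)$.

\begin{lem}\label{lem:fixed}
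The minima in \eqref{eq:two} are attained. The system
\begin{equation}\label{eq:system}
h=H(\lambda),\qquad \lambda=\Lambda(h)
\end{equation}
has exactly one solution $(h_*,\lambda_*)$. Moreover $\lambda_\Omega\le\lambda_*\le\lambda_0$, and
\begin{equation}\label{eq:contract}
0\le\Lambda(H(\lambda))-\lambda_*\le\theta(\lambda-\lambda_*)\qquad\text{for }\lambda\ge\lambda_*.
\end{equation}
\end{lem}
\begin{proof}
Minimizing sequences have bounded perimeters. The admissible class is closed in $L^1$, and $m$ is continuous on it. In the first problem $m(E)\ge\min_i m_i$, and in the second the isoperimetric inequality keeps $|F|$ away from zero. Hence minimizers exist.

Both $H$ and $\Lambda$ are infima of nondecreasing affine functions, so $T=\Lambda\circ H$ is concave and nondecreasing. Discarding the term $h\,m(F)$ gives $\Lambda\ge\lambda_\Omega$, and testing with a Cheeger set of $\Omega_f$ gives $\Lambda\le\lambda_0$. Thus $T$ maps $[\lambda_\Omega,\lambda_0]$ continuously into itself and has a fixed point $\lambda_*$. Concavity and $T(0)>0$ make $T(\lambda)/\lambda$ strictly decreasing, so the fixed point is unique. For $\lambda>\lambda_*$, concavity also gives
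\[
0\le\frac{T(\lambda)-\lambda_*}{\lambda-\lambda_*}\le\frac{\lambda_*-T(0)}{\lambda_*}\le\theta.\qedhere
\]
\end{proof}

We call the minimizers for $H(\lambda_*)$ \emph{falling sets}, and those for $\Lambda(h_*)$ \emph{rising sets}. By \eqref{eq:system}, the functionals
\[
J^\pm(E)=\per E\pm\big(\lambda_*|E|-h_*m(E)\big)
\]
are nonnegative on all admissible sets. The non-null zeros of $J^+$ are the falling sets, and those of $J^-$ are the rising sets. By \eqref{eq:sub}, the zeros of either functional are closed under unions and intersections.

\subsection{The critical yield number and the optimal flows}
Starting from the Cheeger constant $\lambda_0$ of $\Omega_f$, solve the two problems alternately:
\begin{equation}\label{eq:iter}
h_k=H(\lambda_k),\qquad\lambda_{k+1}=\Lambda(h_k),\qquad k\ge0.
\end{equation}

\begin{thm}\label{thm:main}
For any number of particles, of any shapes and weights, the following hold.
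\begin{enumerate}[(i)]
\item $Y_c=1/h_*$. If $E$ is falling and $F$ is rising, then $1_E/|E|-1_F/|F|$ is an optimal flow. The two sets can be chosen disjoint.
\item A nonzero $v\in\mathcal V$ is optimal if and only if, for almost every $t>0$, the set $\{v>t\}$ is null or falling and the set $\{v<-t\}$ is null or rising.
\item For every $k\ge0$,
\[
\frac1{h_k}\le Y_c\le\frac1{h_k}\Big(1+\frac{\theta^{k+1}}{1-\theta}\Big).
\]
\item $\Yeq\le1/h_0$. The equality $Y_c=\Yeq$ holds if and only if some minimizer for $H(\lambda_0)$ contains $\Omega_s$. In that case $(h_*,\lambda_*)=(h_0,\lambda_0)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $v\in\mathcal V$. Since $\int v=0$, the coarea and layer cake formulas give
\begin{equation}\label{eq:slice}
TV(v)-h_*m(v)=\int_0^\infty\big[J^+(\{v>t\})+J^-(\{v<-t\})\big]\dd t\ge0.
\end{equation}
Hence $Y_c\le1/h_*$. For $v=1_E/|E|-1_F/|F|\in\mathcal V$, the equalities $J^+(E)=J^-(F)=0$ give
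\[
TV(v)\le\frac{\per E}{|E|}+\frac{\per F}{|F|}=h_*m(v).
\]
The middle term is positive, so $v\ne0$. Thus $v$ is optimal and $Y_c=1/h_*$. Statement (ii) is now the equality case of \eqref{eq:slice}. Our $v$ takes finitely many values, so (ii) shows that the disjoint sets $\{v>0\}$ and $\{v<0\}$ are falling and rising. This completes (i).

By \eqref{eq:contract}, $0\le\lambda_k-\lambda_*\le\theta^k(\lambda_0-\lambda_*)$. Since $H$ is nondecreasing and $H(\lambda)/\lambda$ is nonincreasing,
\[
1\le\frac{h_k}{h_*}\le\frac{\lambda_k}{\lambda_*}\le1+\theta^k\Big(\frac{\lambda_0}{\lambda_\Omega}-1\Big)=1+\frac{\theta^{k+1}}{1-\theta}.
\]
This is (iii).

For (iv), suppose that a minimizer $E$ for $H(\lambda_0)$ contains $\Omega_s$. Define $J_0^\pm$ like $J^\pm$, with $(h_0,\lambda_0)$ in place of $(h_*,\lambda_*)$. Then $J_0^+\ge0$ and $J_0^+(E)=0$, while $J_0^-\ge0$ on subsets of $\Omega_f$. For every admissible $F$, \eqref{eq:posi} gives
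\begin{equation}\label{eq:onestep}
J_0^-(F)=J_0^-(F)+J_0^+(E)\ge J_0^-(F\setminus E)+J_0^+(E\setminus F)\ge0.
\end{equation}
So $\Lambda(h_0)=\lambda_0$, and $(h_0,\lambda_0)$ solves \eqref{eq:system}. The supposition holds automatically when $N=1$. Treating $\Omega_s$ as a single particle, we therefore obtain, for every configuration,
\begin{equation}\label{eq:linked}
\frac1{\Yeq}=\min_{\Omega_s\subset E\subset\Omega}\frac{\per E+\lambda_0|E|}{m(\Omega_s)}\ge h_0\ge h_*.
\end{equation}
The first inequality is an equality exactly when the supposition holds, and then so is the second.
\end{proof}

\begin{rem}
Let $N=1$, let $E$ be the smallest falling set, and let $F$ be a Cheeger set of $\Omega_f$. By \eqref{eq:onestep}, $E\setminus F$ is falling, so $E\cap F=\emptyset$. Together with (i), this recovers \cite[Thm.~4.10]{FIMPS}, with the constraint $E\subset\Omega$ made explicit.
\end{rem}

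\subsection{Geometrical properties}
The next statement is in the spirit of the representation theorems of \cite{BC}.

\begin{prop}
If $\Omega$ is a Jordan domain and the particles are connected, there is an optimal flow $1_{D}/|D|-1_{D'}/|D'|$ in which $D$ and $D'$ are Jordan domains.
\end{prop}
\begin{proof}
Let $E$ be falling. Like every bounded planar set of finite perimeter, it has a decomposition $1_E=\sum_k\epsilon_k1_{D_k}$, with signs $\epsilon_k$ and Jordan domains $D_k$, such that $\per E=\sum_k\per D_k$ \cite[Cor.~1]{ACMM}. It follows that $|D1_E|=\sum_k|D1_{D_k}|$. Each $1_{D_k}$ is therefore constant on the connected open sets $K_i$ and $\R^2\setminus\overline\Omega$, so $D_k$ is admissible. Now $0=J^+(E)=\sum_kJ^{\epsilon_k}(D_k)$, so all terms vanish. At least one sign is positive, which gives a falling Jordan domain. The same argument gives a rising one, and Theorem \ref{thm:main}(i) applies.
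\end{proof}

\section{Application to square arrays}\label{se:examples}

We turn to the arrays of \cite[Example 5.8]{FIMPS}, with the lattice spacing as unit of length. Fix $0<\delta<1/2$ and $n\ge2$. For $i\in\Z^2$, let $K_i$ be the disc of radius $\delta$ centred at $i$. The particles are the discs indexed by $I_n=\{1,\dots,n\}^2$, each of weight $\phi=\pi\delta^2$. The container $\Omega$ is assumed to contain $Q_n=[1-\delta,n+\delta]^2$.

For a bounded set $E$ that cuts no disc, let $I(E)=\{i:K_i\subset E\}$. For finite $I\subset\Z^2$, let $b(I)$ be the number of lattice edges with exactly one end in $I$. Each row and each column meeting $I$ contributes at least two such edges, so
\begin{equation}\label{eq:iso}
b(I)\ge4\sqrt{\#I}\ge 4\,\#I/n\qquad\text{for }I\subset I_n.
\end{equation}

\subsection{Stripes are never selected}

\begin{thm}\label{thm:stripes}
Let $o$ be the centre of $Q_n$. Exactly one of the following holds.
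\begin{enumerate}[(a)]
\item Every nonzero vector of nonnegative particle velocities occurs in some optimal flow. In particular $Y_c=\Yeq$.
\item In every optimal flow, all discs with $\|i-o\|_1\le n/2$ move at the maximal velocity of the flow.
\end{enumerate}
\end{thm}
The discs in (b) make up more than half of the array and meet every row and column. So if rows or columns moving at different speeds are optimal, we are in case (a), and uniform motion is optimal too.

\begin{proof}
Choose a falling set $E$ for which $I=I(E)$ has least cardinality. Since the zeros of $J^+$ are closed under intersection,
\begin{equation}\label{eq:atom}
E'\text{ falling and }I(E')\cap I\ne\emptyset\quad\Longrightarrow\quad I\subset I(E').
\end{equation}
Let $Q$ be the smallest axis-parallel rectangle containing the discs of $E$, and let $z$ be its centre. The set $E\cap Q$ is admissible, has the same weight as $E$, and has no larger perimeter. As $\lambda_*>0$, it follows that $E\subset Q$. Hence every isometry of $\Z^2$ that maps $Q$ into $Q_n$ maps $E$ to a falling set.

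We use polarization \cite{BS}. Let $s$ be a reflection preserving $\Z^2$, and let $\Pi$ be a closed half-plane bounded by its axis and containing $z$. The set
\[
E^\Pi=\big((E\cup sE)\cap\Pi\big)\cup(E\cap sE)
\]
has the same area as $E$ and no larger perimeter. The axis meets only discs centred on it, so $E^\Pi$ cuts no disc and contains as many discs as $E$. If the axis is parallel to an axis of symmetry of $Q$, then $E^\Pi\subset Q$, so $E^\Pi$ is falling. If in addition $I$ meets $\Pi$, then \eqref{eq:atom} gives $I(E^\Pi)=I$.

Both conditions hold for horizontal and vertical axes. Taking the bisector of two lattice points $i,j$ in the same row or column as the axis, we obtain
\begin{equation}\label{eq:mono}
i\in I\text{ and }|j-z|\le|i-z|\quad\Longrightarrow\quad j\in I.
\end{equation}
Thus $I$ is symmetric about both axes of $Q$ and contains the complete central rows and columns of $Q\cap\Z^2$.

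Suppose that $I$ occupies $w$ columns with $1<w<n$. A horizontal unit translate of $E$ is then falling, and its index set meets $I$ without containing it. This contradicts \eqref{eq:atom}. So $I$ occupies one or $n$ columns, and likewise one or $n$ rows. It cannot be a single complete row or column, since reflection in a diagonal of $Q_n$ would again contradict \eqref{eq:atom}. Two cases remain.

\emph{Case 1: $\#I=1$.} A disc minimizes both area and perimeter among its supersets, so $E$ is a disc. Hence all particles, and all nonempty unions of particles, are falling. Let $F$ be rising. It is not contained in $\Omega_s$, because $J^+(F)+J^-(F)=2\per F>0$. By \eqref{eq:posi}, applied as in \eqref{eq:onestep}, $F\setminus\Omega_s$ is rising. Given $v_i\ge0$, not all zero, choose $t>0$ so that $\sum v_i1_{K_i}-t1_{F\setminus\Omega_s}$ has zero integral. This flow is optimal by Theorem \ref{thm:main}(ii), which proves (a).

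\emph{Case 2: $Q=Q_n$.} Now $z=o$, and both conditions on $\Pi$ hold for diagonal axes as well, since $I$ is centrally symmetric. So \eqref{eq:mono} also holds along diagonals. Each lattice point $j$ with $\|j-o\|_1\le n/2$ lies on a diagonal through a point of a central row of $I_n$ that is at least as far from $o$. Hence $j\in I$, and $\#I>n^2/2$. By the minimality of $\#I$, the index set of any falling set meets $I$, and so contains $I$. Theorem \ref{thm:main}(ii) gives (b).
\end{proof}

The discs outside the central diamond can indeed lag behind.

\begin{example}[A distant wall]\label{ex:far}
Fix $\delta<\sqrt2/4$, and let $\Omega$ be the square of side $2n$ centred at $o$. Then $\lambda_0=O(1/n)$. Shrink the minimizers in \eqref{eq:linked} by the factor $n$. Comparison with $Q_n$ bounds their perimeters. Each of their $L^1$ limits contains the unit square, because the rescaled functions $1_{\Omega_s}$ converge weakly to $\phi1_{(0,1)^2}$. Hence
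\[
\phi n/\Yeq\ge4+n\lambda_0-o(1).
\]
Now cut the corners off $(\frac12,n+\frac12)^2$ along lines $x_1\pm x_2\in\Z+\frac12$, removing triangles with legs $n/10+O(1)$. These lines meet no disc, so the resulting octagon is admissible and
\[
\phi n/Y_c\le\phi nH(\lambda_0)\le\frac{4-0.4(2-\sqrt2)}{0.98}+n\lambda_0+o(1).
\]
The fraction is less than $3.85$. For large $n$ we get $Y_c>\Yeq$, so (b) holds and no optimal flow moves all discs at the same speed.
\end{example}

\subsection{Pores and bridges}\label{se:pores}
We next prove two sharp inequalities for the infinite array $(K_i)_{i\in\Z^2}$. For $R\ge1/2$, let $U_R=\{x\in[0,1]^2:\dist(x,\Z^2)\ge R\}$. If $R\le1/\sqrt2$, this set is star-shaped about the centre of the cell, and
\[
|U_R|=1-\pi R^2+4R^2\arccos\frac1{2R}-\sqrt{4R^2-1}.
\]
Put $r(R)=\sqrt{|U_R|/\pi}$. The function $\pi(R^2-r(R)^2)$ increases strictly from $\pi/2-1$ to $\pi/2$ on $[1/2,1/\sqrt2]$. Let $R_*$ be the point where it equals $1$, and set
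\[
r_*=r(R_*),\qquad\delta_*=R_*-r_*.
\]
Numerically, $R_*\approx0.5828$, $\delta_*\approx0.4366$ and $\pi\delta_*^2\approx0.599$.

For $\delta_*\le\delta<1/2$, let $R\in[R_*,1/\sqrt2)$ be the unique solution of $R-r(R)=\delta$. Write $r=r(R)$ and
\begin{equation}\label{eq:kc}
\kappa=1/r,\qquad c=2\pi\delta-\kappa(1-\phi)=\kappa\big(\pi(R^2-r^2)-1\big).
\end{equation}
Then $c\ge0$, with equality exactly when $\delta=\delta_*$.

The \emph{pore} $C$ is the open $r$-neighbourhood of $U_R$. To describe it, divide $[0,1]^2\setminus U_R$ into four sectors of radius $R$ and four triangles, each spanned by a side of the cell and the nearest corner $W$ of $U_R$. The pore meets each sector between the radii $\delta$ and $R$. It meets each triangle in a sector of radius $r$ centred at $W$. The triangles have height $\sqrt{R^2-1/4}>r$, because $R^2-r^2\ge1/\pi$. Thus $C$ is a $C^1$ Jordan domain compactly contained in the cell. Adding up the pieces gives Steiner's formulas
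\begin{equation}\label{eq:steiner}
\per C=\per U_R+2\pi r,\qquad|C|=|U_R|+r\per U_R+\pi r^2.
\end{equation}
In particular $\per C=\kappa|C|$.

Removing all discs and all lattice translates of $C$ from the plane leaves one \emph{bridge} for each lattice edge. It is bounded by two arcs of radius $r$ and by arcs of the two discs that it joins. Distinct bridges have disjoint closures.

\begin{lem}\label{lem:dense}
Let $\delta_*\le\delta<1/2$. If $E$ is a bounded set of finite perimeter that cuts no disc, and $I=I(E)$, then
\[
\per E\ge\kappa\,\big|\#I-|E|\big|+\frac c4\,b(I).
\]
The union $D(I)$ of the discs indexed by $I$ and of the bridges between them satisfies $\per D(I)+\kappa|D(I)|=\kappa\#I+\frac c4b(I)$.
\end{lem}
\begin{proof}
Write $G(E)=\per E+\kappa|E|$, so that $G(K_i)=\kappa+c$.

\emph{Step 1: removing a pore does not increase $G$.} We use \cite[Thm.~1.4]{LNS}. It concerns a Jordan domain with null boundary and Cheeger constant $1/\rho$, and the set of centres of the discs of radius $\rho$ that it contains. If any two points of this set are joined by a path in it, then its area is $\pi\rho^2$.

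For the domain $C$ we have $\rho\ge r$, and the set of centres is $U_{\delta+\rho}$. Indeed, a disc in $C$ avoids all the $K_i$. Conversely, if $x\in U_{\delta+\rho}$, then the closed disc of radius $\rho-r$ about $x$ lies in $U_R$. The theorem gives $|U_{\delta+\rho}|=\pi\rho^2$, which forces $\rho=r$. So $C$ has Cheeger constant $\kappa$, and \eqref{eq:posi} yields
\[
\per(E\setminus C)\le\per E+\kappa|C|-\kappa|C\setminus E|.
\]
This says that $G(E\setminus C)\le G(E)$.

\emph{Step 2: the value of a bridge.} Let a bridge have area $a$. Let its arcs of radius $r$ have total length $\ell_f$, and its arcs on the discs total length $\ell_s$. There are two bridges per lattice point, so
\[
|C|=1-\phi-2a,\qquad\per C=2\pi\delta-2\ell_s+2\ell_f.
\]
From $\per C=\kappa|C|$ we get $\ell_f-\ell_s+\kappa a=-c/2$. This is the change in $G$ caused by joining two discs with their bridge. If $e(I)$ counts the edges with both ends in $I$, then $4\#I=2e(I)+b(I)$, and so
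\begin{equation}\label{eq:DI}
G(D(I))=(\kappa+c)\#I-\frac c2e(I)=\kappa\#I+\frac c4b(I).
\end{equation}

\emph{Step 3: no part of a bridge does better.} Let $D$ consist of the discs at $(0,0)$ and $(1,0)$ together with their bridge. We claim that $G(A)\ge G(D)$ for every $A\subset D$ containing both discs. Let $\ell(x)$ be the length of the vertical section of $A$ at $x\in(-\delta,1+\delta)$.

If $\ell$ vanishes on a set of positive measure, a vertical line splits $A$ into two parts without creating perimeter. Each part contains a disc, so $G(A)\ge2(\kappa+c)\ge G(D)$.

Otherwise, almost every section has at least two boundary points. Let $\omega(x)$ be the horizontal component of the outer normal of $D$ at abscissa $x$. This function is Lipschitz, with $\omega'=-\kappa$ along the arcs of radius $r$ and $\omega'=1/\delta$ elsewhere. Let $\nu$ be the outer normal of $A$. The divergence theorem and slicing give
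\[
G(A)\ge\int_{\partial^*A}\Big(\omega\nu_1+\sqrt{1-\omega^2}\,|\nu_2|\Big)\dd\mathcal H^1+\kappa|A|
\ge\int_{-\delta}^{1+\delta}\Big((\omega'+\kappa)\ell+2\sqrt{1-\omega^2}\Big)\dd x,
\]
with equalities when $A=D$. Wherever $\omega'+\kappa\ne0$, the sections of $A$ and $D$ coincide. The claim follows.

\emph{Step 4: summation.} We show that $G(E)\ge G(D(I))$. By Step 1, we may assume that $E$ consists of its discs and of subsets of bridges. Bridges have disjoint closures, so the changes in $G$ caused by adding these subsets are additive. If both ends of a bridge are in $I$, the change is at least $-c/2$ by Step 3. Otherwise it is nonnegative, because a disc minimizes $G$ among its supersets. With \eqref{eq:DI}, we obtain
\begin{equation}\label{eq:half}
\per E\ge\kappa(\#I-|E|)+\frac c4b(I).
\end{equation}

\emph{Step 5: the other sign.} Let $B\subset\Z^2$ be a square block, and let $\widehat D$ be $D(B)$ with its enclosed pores filled in. Filling a pore changes $G$ by $\kappa|C|-\per C=0$, so $\widehat D$ gives equality in \eqref{eq:half}. If $B$ is large enough, then $E\subset\widehat D$ and
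\[
\per(\widehat D\setminus E)=\per\widehat D+\per E,\qquad b(B\setminus I)=b(B)+b(I).
\]
Apply \eqref{eq:half} to $\widehat D\setminus E$ and subtract the equality for $\widehat D$. The result is $\per E\ge\kappa(|E|-\#I)+\frac c4b(I)$.
\end{proof}

Smaller discs can be reduced to the critical radius. The function $\sigma(\rho)=(1-\pi\rho^2)/(2\pi\rho)$ is strictly decreasing, and $\sigma(\delta_*)=r_*$ by \eqref{eq:kc}.

\begin{lem}\label{lem:dilute}
Let $\delta<\delta_*$. If $E$ is a bounded set of finite perimeter that cuts no disc, then
\begin{equation}\label{eq:dilute}
\big|\#I(E)-|E|\big|\le\int_{\partial^*E}\sigma\big(\min\{\dist(x,\Z^2),\delta_*\}\big)\dd\mathcal H^1\le\sigma(\delta)\per E.
\end{equation}
The second inequality is strict unless $E$ is a union of discs.
\end{lem}
\begin{proof}
Let $V$ be the union of the discs of radius $\delta_*$ centred on $\Z^2$. Let $t_{\rm in}$ and $t_{\rm out}$ be the integrals over $\partial V$ of the inner and outer traces of $1_E$. Then $|t_{\rm in}-t_{\rm out}|\le\mathcal H^1(\partial^*E\cap\partial V)$.

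Apply Lemma \ref{lem:dense} with radius $\delta_*$, for which $c=0$, to two sets. The first is $E\setminus V$. The second is the union of $E$ with all components of $V$ whose closures meet $\overline E$. The two inequalities together give
\[
\big|r_*t_{\rm out}-|E\setminus V|\big|\le r_*\mathcal H^1(\partial^*E\setminus\overline V).
\]
On the component of $V$ centred at $i$, define the Lipschitz field
\[
\zeta(x)=\frac{\sigma(\rho)}{\rho}(x-i),\qquad\rho=\max\{|x-i|,\delta\}.
\]
Its divergence is $\phi^{-1}1_{K_i}-1$. Therefore
\[
\#I(E)-|E\cap V|=r_*t_{\rm in}+\int_{\partial^*E\cap V}\zeta\cdot\nu\dd\mathcal H^1.
\]
These three relations give the first inequality in \eqref{eq:dilute}. The second holds because $\dist(x,\Z^2)\ge\delta$ on $\partial^*E$. In the case of equality, $E$ has no perimeter in the complement of the closed discs. That complement is connected and unbounded, so $1_E$ vanishes on it.
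\end{proof}

\subsection{Arrays filling the container}
Suppose now that the gap between the array and the wall is no wider than the gap between neighbouring discs.

\begin{thm}\label{thm:array}
Let $Q_n\subset\Omega\subset(\delta,n+1-\delta)^2$. Then $Y_c=\Yeq$, and the following hold.
\begin{enumerate}[(i)]
\item If $\delta<\delta_*$, the falling sets are exactly the nonempty unions of particles, and
\[
Y_c=\frac1{2/\delta+\lambda_0}=\frac{\delta(1-\phi)}2+O(1/n).
\]
\item If $\delta\ge\delta_*$, then $Y_c=\dfrac{\phi}{\kappa+c/n}$, with $\kappa$ and $c$ given by \eqref{eq:kc}.
\item If $\delta\le\delta_*$, every nonzero vector of nonnegative particle velocities occurs in some optimal flow. If $\delta>\delta_*$, all particles have the same velocity in every optimal flow.
\end{enumerate}
\end{thm}
\begin{proof}
The container meets no disc with index outside $I_n$, so the two lemmas apply to all admissible sets.

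Let $\delta<\delta_*$ and put $\mu=1/\sigma(\delta)=2\pi\delta/(1-\phi)$. Lemma \ref{lem:dilute}, applied to a Cheeger set of $\Omega_f$, gives $\lambda_0>\mu$. Testing with $Q_n\setminus\Omega_s$ gives $\lambda_0\le\mu+O(1/n)$. For admissible $E$ with $I=I(E)$,
\[
\per E+\lambda_0|E|-(2\pi\delta+\lambda_0\phi)\#I
=\big[\per E-\mu(\#I-|E|)\big]+(\lambda_0-\mu)|E\cap\Omega_f|.
\]
The right side is nonnegative, and it vanishes exactly for unions of particles. So $H(\lambda_0)=2/\delta+\lambda_0$, and $\Omega_s$ is a minimizer. Theorem \ref{thm:main}(iv) gives (i) and $Y_c=\Yeq$.

Let $\delta\ge\delta_*$ and put $h=(\kappa+c/n)/\phi$. By Lemma \ref{lem:dense} and \eqref{eq:iso},
\begin{equation}\label{eq:cert}
\per E\pm\big(\kappa|E|-h\,m(E)\big)\ge c\Big(\frac{b(I)}4\mp\frac{\#I}n\Big)\ge0.
\end{equation}
The left side vanishes for $E=D(I_n)$ with the upper sign, and for a pore inside the array with the lower sign. Hence $(h,\kappa)$ solves \eqref{eq:system}, which proves (ii). The optimal flow built from these two sets has equal particle velocities, so $Y_c=\Yeq$.

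If $\delta\le\delta_*$, single discs are falling, and Case 1 in the proof of Theorem \ref{thm:stripes} applies. If $\delta>\delta_*$, then $c>0$, and \eqref{eq:cert} and \eqref{eq:iso} force $I(E)=I_n$ for every falling set $E$. Theorem \ref{thm:main}(ii) completes (iii).
\end{proof}

\begin{rem}
The transition radius $\delta_*$ does not depend on $n$. Above it, an optimal flow has the fluid rising through the pores, a configuration that was set aside in \cite[Example 5.8]{FIMPS}. The parameter values printed in that example have a radius of at most about $0.2$ spacings and a narrow wall gap. They fall under (i), so bridges are not optimal for those values.
\end{rem}

\subsection{Perturbed arrays}
In this subsection $\Omega=(\frac12,n+\frac12)^2$. The effect of small displacements also changes at $\delta_*$.

\begin{prop}\label{prop:move}
There is $\varepsilon=\varepsilon(\delta)>0$ with the following properties.
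\begin{enumerate}[(i)]
\item If $\delta<\delta_*$ and each disc is displaced by at most $\varepsilon$, then still $Y_c=\delta(1-\phi)/2+O(1/n)$.
\item If $\delta\ge\delta_*$ and one disc outside the outer rows and columns is displaced by a fixed vector $u$ with $0<|u|\le\varepsilon$, then $\liminf_{n\to\infty}Y_c$ exceeds the unperturbed limit $\phi/\kappa$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Fix $\delta<\delta'<\delta''<\delta_*$. Near each lattice point, take the affine stream function of the displacement that vanishes at this point, and cut it off between the radii $\delta''$ and $\delta_*$. The time-one flow $\Phi$ preserves area and is $O(\varepsilon)$-close to the identity in $C^1$. For small $\varepsilon$, it is the required translation on each disc of radius $\delta'$.

Apply the first inequality of \eqref{eq:dilute} to $\Phi^{-1}(E)$, where $E$ is admissible for the displaced discs. Lengths change by a factor $1+O(\varepsilon)$, and only where the integrand is at most $\sigma(\delta')<\sigma(\delta)$. For small $\varepsilon$ we obtain $|\#I(E)-|E||\le\sigma(\delta)\per E$, strictly unless $E$ is a union of discs. The proof of Theorem \ref{thm:array}(i) now applies, with $\Omega_f$ as the test set for $\lambda_0$.

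(ii) Keep $R$ and $r$ fixed, and form the four regions $U$ around the displaced centre as $U_R$ was formed before. The region in the diagonal direction $d$, with $|d|=1$, has area $\pi r^2-l\,u\cdot d+o(|u|)$. Here $l>0$ is the chord length of a side of $U_R$. One of the four directions satisfies $u\cdot d\le-|u|/\sqrt2$, and there $|U|>\pi r^2$ for small $\varepsilon$.

The $r$-neighbourhood of this region lies in $\Omega_f$ and still satisfies \eqref{eq:steiner}. Its ratio of perimeter to area is therefore a number $\kappa'<\kappa$, independent of $n$. Thus $\lambda_0\le\kappa'$, and testing $H(\lambda_0)$ with $\Omega$ gives $\phi/Y_c\le\kappa'+4/n$.
\end{proof}

Vacancies have a much stronger effect, at every radius.

\begin{thm}\label{thm:random}
Fix $0<\delta<1/2$ and $0<p<1$, and keep each disc of the array independently with probability $p$. There is $C=C(\delta,p)$ such that, with probability tending to $1$ as $n\to\infty$,
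\[
C^{-1}(\log n)^{3/4}\le Y_c\le C(\log n)^{3/4},
\]
while $\Yeq\le C(\log n)^{1/2}$ and $1/h_k\le C^{k+1}(\log n)^{1/2}$ for all $k\ge0$.
\end{thm}
\begin{proof}
Constants below depend only on $\delta$ and $p$. Let $\xi_i$ be the indicator that $K_i$ is kept, and put $\eta_i=\xi_i-p$. Define a norm on $\R^{I_n}$ by
\[
M_n(x)=\max_{\emptyset\ne I\subset I_n}\frac{\big|\sum_{i\in I}x_i\big|}{b(I)}.
\]
It is $\frac14$-Lipschitz for the Euclidean norm, by \eqref{eq:iso}. We use the lattice animal estimate of \cite{DW}, which goes back to \cite{LS}: for independent standard Gaussians $g_i$,
\begin{equation}\label{eq:DW}
C^{-1}(\log n)^{3/4}\le\EE M_n(g)\le C(\log n)^{3/4}.
\end{equation}
It is stated there for connected sets and without the absolute value. These differences are immaterial: $b$ is additive over components, and by Gaussian concentration, maximizing over signs and positions costs $O(\sqrt{\log n})$.

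\emph{Step 1: the size of $M_n(\eta)$.} Symmetrization and the contraction principle give $\EE M_n(\eta)\le\sqrt{\pi/2}\,\EE M_n(g)$. For a lower bound, put $q=\lfloor n^{1/4}\rfloor$ and $l=\lfloor n/q\rfloor$. Take a $q\times q$ grid of adjacent $l\times l$ blocks in $I_n$, and let $Z_a$ be the sum of $\eta$ over block $a$. By the $L^1$ Berry--Esseen theorem \cite[Ch.~4]{CGS}, these sums can be coupled with independent standard Gaussians so that $\EE|Z_a-l\sqrt{p(1-p)}\,g_a|\le C$. Restricting $I$ to unions of blocks gives
\[
\EE M_n(\eta)\ge l^{-1}\EE M_q(Z)\ge\sqrt{p(1-p)}\;\EE M_q(g)-Cq^2/l.
\]
Since $q^2/l\to0$, \eqref{eq:DW} shows that $\EE M_n(\eta)$ has order $(\log n)^{3/4}$. A convex $1$-Lipschitz function of independent variables in $[0,1]$ has variance at most $1$ \cite[Thm.~3.17]{BLM}. So $M_n(\eta)$ has the same order with probability tending to $1$.

\emph{Step 2: comparison with $Y_c$.} For $v\in\mathcal V$, let $\bar v_i$ be its mean on the unit square centred at $i\in\Z^2$. Then $\sum\bar v_i=0$, and the sum of $|\bar v_i-\bar v_j|$ over lattice edges is at most $2\,TV(v)$. Poincar\'e's inequality on each square, followed by slicing $\bar v$ into level sets, gives
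\[
m(v)\le C\,TV(v)+\phi\sum_i\eta_i\bar v_i\le\big(C+2\phi M_n(\eta)\big)TV(v).
\]
Conversely, let $I$ attain $M_n(\eta)$, and let $E$ be the union of the corresponding unit squares. The functions $\pm(1_E-n^{-2}\#I\,1_\Omega)$ belong to $\mathcal V$. By \eqref{eq:iso}, their total variation is at most $2b(I)$, and
\[
Y_c\ge\frac\phi2\Big(M_n(\eta)-\frac1{4n}\Big|\sum_{i\in I_n}\eta_i\Big|\Big).
\]
The subtracted term has bounded expectation. Together with Step 1, this proves both bounds on $Y_c$.

\emph{Step 3: the iterates.} Let $L=\lceil A\sqrt{\log n}\,\rceil$. Partition $\Omega$ into rectangles made of unit squares, with sides between $L$ and $2L$. If $A=A(p)$ is large, Hoeffding's inequality and a union bound show that, with probability tending to $1$, every rectangle keeps at least a fraction $p/2$ of its discs. On this event, Poincar\'e's inequality in each rectangle gives, for every admissible $F$,
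\[
|F|\le C\big(m(F)+L\per F\big),
\]
where we may take $C\ge1$. Hence $\lambda_0\ge1/(CL)$ and $\Lambda(h)\ge C^{-1}\min\{h,1/L\}$. Also $H(\lambda)\ge\lambda$, since $m(E)\le|E|$. By induction, $h_k\ge\lambda_k\ge1/(C^{k+1}L)$. Finally, $\Yeq\le1/h_0$ by Theorem \ref{thm:main}(iv).
\end{proof}

Thus the equal-velocity formula underestimates $Y_c$ by an unbounded factor, even for identical, homogeneously distributed particles. So does any fixed number of rounds of \eqref{eq:iter}.

Several questions remain. We have not determined which discs lag behind in Example \ref{ex:far}, nor which of the many optimal flows of a dilute array is selected by viscosity. We also do not know whether random arrays have unbounded critical yield numbers for in-plane flows, where the coarea formula is not available.

\end{document}
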